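# The Precision Cost of Barren Plateaus in Matrix-Product-State Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states (MPS) trained on the global fidelity loss have barren plateaus. A classical computer can store a tiny gradient to full relative accuracy, however, so its size does not decide whether training is hard. We determine the cost of the plateau in a query model. The overlap with the target and its first two derivatives are returned with $b$ significant bits, modelled as normwise relative Gaussian errors. They underflow only below the initial signal, which never affects a descent method. For $n$ sites of fixed dimension and any model bond dimension $D$ above a large constant, we construct targets of constant bond dimension on which every algorithm that learns from a Haar-random start in $T$ queries needs $b+\log_2T\ge\Omega(n/D)-O(\log D)$. The same bound holds for every $D$ and every normalized, target-independent start, with targets that are exponentially close to representable ones. The rate $n/D$ is optimal. From a Haar-random start, every open-chain target of bond dimension $r\le D$ can be learned with $O(\log nD)$ bits in $e^{n/D}\mathrm{poly}(n,D)$ queries. If $D\ge2r$, it can also be learned in one sweep with $nr/D+O(\log nr)$ bits. The lower bound rests on an inequality for every normalized open MPS: its mean absolute overlap with a random product of constant-size blocks falls below the root-mean-square value by a factor $e^{-\Omega(n/D)}$.

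---

Tensor networks share their loss landscapes with certain quantum circuits, but they are evaluated by contraction rather than by sampling. For a circuit, a barren plateau [1,2] is costly because every measurement carries an absolute error [3]. This argument is not available for a tensor network. A floating-point number of size $d^{-n}$ has as many significant digits as a number of size one, and a common small factor in the gradient can be divided out.

Liu, Yu, Duan and Deng [4] proved that the global loss of a random MPS on $n$ sites of dimension $d$ has gradient variance $O(d^{-n})$. They inferred that gradient-based training requires exponential precision and exponentially many steps. Later work refined the gradient statistics [5–7] and studied local minima [8,9]. The inference about training does not follow from such statistics, and in exact arithmetic it fails. One sweep from a random start is essentially a randomized singular value decomposition [10], and it recovers any open-chain target that the model can represent. This raises the question of how far the plateau theorem can be strengthened into a statement about training.

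In this paper we answer the question up to constant factors in the exponent, for optimizers that see the target only through the overlap and its first two derivatives. A barrier survives relative precision, and its exponent is $n/D$. We construct targets that are exponentially close to a product of small blocks, yet force every descent method to spend $\Omega(n/D)$ significant bits or $e^{\Omega(n/D)}$ steps, up to polynomial factors in $D$. Two sweeping algorithms show that, for these targets and $D$ above a constant, either expense suffices.

The scale $n/D$ is known from the moments of *random* MPS [11]. It is also the threshold for such states to work as sketches [12,13], and Ref. [12] notes that entangled vectors are sketched better than product vectors. Those results do not constrain an optimizer, whose iterates are chosen adaptively. The closest lower bound is due to Meyer, Swartworth and Woodruff [14]. They hide a product vector in a Gaussian background and prove exponential bounds for well-conditioned queries with product vectors, which is the case $D=1$. We borrow this planting idea, together with the standard comparison with a target-independent run [15]. Hardness from parities is also known for tree tensor networks [16]. To our knowledge, the sharp overlap bound for *every* MPS, the masking state of constant bond dimension, and the resulting tight precision bound are new.

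***Notations and framework.***—We write

$$|\psi(A)\rangle=\sum_{j_1,\dots,j_n}\mathrm{Tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]|j_1\dots j_n\rangle ,$$

with all bond dimensions at most $D$. The MPS is *open* if the bond closing the ring has dimension one. It is *admissible* if every segment of the chain, with its two outer bond indices fixed, is a vector of norm at most one. Normalized open chains in left, right or mixed canonical form are admissible. So are the unitarily embedded rings of Ref. [4], where each $V_i=\sum_jA^{(i)}_j\otimes|j\rangle$ is an isometry from $\mathbb C^D$ to $\mathbb C^D\otimes\mathbb C^d$. Independent Haar-random $V_i$ give the *Haar ring*.

For a normalized target $\phi$, put $a(A)=\langle\psi(A)|\phi\rangle$. The global loss is $\mathcal L_g=1-|a|^2$. For a set $S$ of at most two sites, the *environment* $E_S$ is the network for $a$ with the tensors in $S$ removed. In particular $E_\emptyset=a$. Environments determine the value, gradient and Hessian of any smooth function of $|a|$, as well as one-site and two-site sweep updates. Norms of tensors are Frobenius norms.

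An algorithm receives an initial admissible MPS $A_0$, with overlap $a_0$. It makes $T$ adaptive queries $(A,S)$ with $A$ admissible, and outputs a unit vector $\psi_{\rm out}$. Its own computation is exact and unlimited. Each query returns

$$\hat E=E_S+2^{-b}s\,Z,\qquad s=\max\big\{\|E_S\|,\ 2^{-w}|a_0|/D^2\big\}. \tag{1}$$

Here $b,w\ge0$, and $Z$ is a fresh tensor of i.i.d. centered complex Gaussians with $\mathbb E\|Z\|^2=1$. Thus $b$ counts significant bits, and $w$ sets an underflow threshold.

An admissible tensor has norm at most $D$, so $\|E_S\|\ge|a|/D^2$. The threshold is therefore inactive wherever $|a|\ge2^{-w}|a_0|$. In particular, **a method that never goes above its initial loss sees purely relative errors, even for $w=0$.**

***The presence of a precision barrier for global loss functions.***—Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c>0$, and for each $d\ge2$ a constant $r_0$, with the following property. Put $\epsilon=e^{-cn/D}$ and assume one of two settings:*

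*(i) $D\ge r_0$, and $A_0$ is the Haar ring.*

*(ii) $D\ge1$, and $A_0$ is any random admissible MPS, independent of the target, whose norm is at least $1/2$ with probability at least $1-2d^{-n}$.*

*Then there is a distribution of targets for which every algorithm making $T\ge1$ queries satisfies*

$$\Pr\big(|\langle\psi_{\rm out}|\phi\rangle|^2>16\epsilon^2\big)\le 50\,d^3D^9\,T\,2^{b+w}\,\epsilon . \tag{2}$$

*In setting (i), every target is an open MPS of bond dimension at most $r_0$. In both settings, every target is within distance $2\epsilon$ of an open MPS of bond dimension at most $\min(D,d^5)$.*

The proof uses a hidden state $\chi$. Cut the chain into blocks of $m$ sites, the last possibly shorter. We take $m=10$ if $D\ge d^5$ and $m=1$ otherwise. Let $\chi$ be a product of independent Haar-random states on the blocks. Its root-mean-square overlap with any unit vector is $d^{-n/2}$, but its typical overlap with an MPS is much smaller.

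**Lemma 1.** *There is an absolute constant $\kappa>0$ such that every open MPS $\psi$ with bond dimension at most $D$ and $\|\psi\|\le1$ satisfies*

$$\mathbb E_\chi|\langle\chi|\psi\rangle|\le2\,d^{-n/2}e^{-\kappa n/D}. \tag{3}$$

*For $D\ge d^5$ one can take $\kappa=1/2880$.*

*Proof of Theorem 1.* We outline the argument; the Supplementary Material contains the complete proofs. The target is $\phi\propto\chi+\epsilon\xi$, where the *decoy* $\xi$ is an entangled state. In setting (i) it is a random MPS of large constant bond dimension $k$. With high probability, its overlap with the initial state is at least $d^{-n/2}e^{-O(n/(D\sqrt k))}$. By Lemma 1, the hidden state contributes only about $d^{-n/2}e^{-\kappa n/D}$ to any query chosen independently of it. The decoy therefore dominates despite its weight $\epsilon$, and $\chi$ is lost in the errors (1). The whole run is close in total variation to a run that never involves $\chi$. ∎

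The theorem covers gradient descent on $\mathcal L_g$ or on $-\log|a|^2$, natural gradients, Newton steps and sweeps, whenever they stay above the threshold. Equivalently, with no threshold at all, the bound (2) applies to the event of succeeding without ever querying a point where $|a|<2^{-w}|a_0|$. Setting (ii) includes every normalized open chain in canonical form, so no target-independent choice of such a start removes the barrier. It also includes the Haar ring for all $D$, because that ensemble satisfies $\Pr(|\|\psi\|^2-1|\ge t)\le t^{-2}d^{-n}$ [18, Lemma 1].

***The absence of a barrier beyond $n/D$.***—We next show that the exponent in Theorem 1 cannot be improved in either resource.

**Theorem 2.** *Let $\phi$ be a normalized open MPS of bond dimension at most $r\le D$. Let $w\ge0$ and $0<\delta<1$, and suppose $\mathbb E|a_0|^2\le d^{-n}$, as holds for the Haar ring. Then fidelity $1-\delta$ can be reached with probability at least $1-\delta$ in either of two ways:*

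*(a) if $D\ge2r$, with $T=n$ and any $b\ge nr/D+2\log_2(4nr/\delta)$;*

*(b) with $T=n\lceil8nr^2e^{n/D}/\delta\rceil$ and any $b\ge2\log_2(4nr/\delta)$.*

*Proof.* The details are again in the Supplementary Material. Algorithm (a) draws a random right-canonical open chain and performs an ordinary one-site sweep, as in Ref. [10]. Its error at each site is controlled by an $r\times r$ Gram matrix, whose inverse we bound by the operator Jensen inequality. Algorithm (b) pools the environments of many independent random chains before each update. This averages the Gram matrix toward a multiple of the identity. ∎

Fix $d$, and take $D\ge r_0$, the Haar-ring start and $w=0$. Let $C(n,D)$ be the least value of $b+\log_2T$ that achieves fidelity $0.9$ with probability $0.9$ for every open-chain target of bond dimension at most $D$. Theorems 1 and 2(b) give

$$c\,\frac nD-O(\log D)\ \le\ C(n,D)\ \le\ (\log_2e)\,\frac nD+O(\log nD). \tag{4}$$

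For $D$ at most polynomial in $n$, polynomially many queries of $O(\log n)$ bits therefore suffice if and only if $D=\Omega(n/\log n)$. If $D\ge2r_0$, a single sweep learns the hard targets of setting (i) with $O(n/D+\log n)$ bits. This matches Theorem 1 up to logarithmic terms.

The difficulty comes from the small perturbation. With purely relative errors and $D\ge2d^5$, the unperturbed state $\chi$ is learned in one sweep with $O(\log n)$ bits (Sec. III B). Yet the gradient bound of Ref. [4] applies equally to $\chi$ and to $\chi+\epsilon\xi$.

***Discussion and conclusion.***—The barren plateau of the global loss has a real cost under relative precision, but the cost is governed by $n/D$ rather than by the exponent $n\log d$ of the initial gradient. Enlarging the bond dimension reduces it, even when the target needs only a constant bond dimension.

Several restrictions should be kept in mind. Theorem 1 concerns worst-case targets and normwise errors. It does not cover methods that read the target's tensors directly, or that extract accurate information far below the initial overlap. Theorem 2 concerns open-chain targets. The results are asymptotic and we have not optimized the constants. In setting (i) the proof gives $c=1/11520$ and $r_0<10^{10}+d^5$, and for $D<d^5$ it gives a much smaller $c$. It would be interesting to find the sharp constant in Eq. (4), and to extend Lemma 1 to higher-dimensional networks.

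---

# Supplementary Material

## I. Details of proof techniques

### A. Haar averages

Let $P$ be a Haar-random projector of rank $D<N$ on $\mathbb C^N$. For a unit vector $x$, the variable $B=\langle x|P|x\rangle$ has law $\mathrm{Beta}(D,N-D)$. Diagonalizing a density matrix $\sigma$ and using Jensen's inequality gives

$$\mathbb E f(\mathrm{Tr}\,\sigma P)\le\mathbb Ef(B)\qquad\text{for convex } f. \tag{S1}$$

We use the moments

$$\mathbb EB=\frac DN,\qquad \mathbb EB^2\le\frac{D^2}{N^2}\Big(1+\frac1D\Big),\qquad \mathbb EB^{-2}=\frac{(N-1)(N-2)}{(D-1)(D-2)}\quad(D\ge3).$$

For rank one, we also have $\mathbb EB^{-1/2}\le\sqrt{\pi N}$ and $\Pr(B\le t)\le Nt$.

For an isometry $J:\mathbb C^p\to\mathbb C^N$ with $p<D$,

$$\mathbb E(J^\dagger PJ)^{-1}=\frac{N-p}{D-p}\,I. \tag{S2}$$

Indeed, the mean is a multiple of $I$ by invariance. To find its trace, fix $P$ and take $J=Y(Y^\dagger Y)^{-1/2}$, where $Y$ is a standard complex Gaussian matrix whose first $D$ rows form $Y_1$. The inverse Wishart mean gives

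$$\mathbb E\,\mathrm{Tr}[(Y_1^\dagger Y_1)^{-1}Y^\dagger Y]=p+\frac{(N-D)p}{D-p}=p\,\frac{N-p}{D-p}.$$

Finally, let $F$ swap two copies of $\mathbb C^N$. The two-copy average over $U(N)$ is [19]

$$\mathbb E\,U^{\otimes2}OU^{\dagger\otimes2}=\frac{(\mathrm{Tr}\,O-\mathrm{Tr}(OF)/N)\,I+(\mathrm{Tr}(OF)-\mathrm{Tr}\,O/N)\,F}{N^2-1}. \tag{S3}$$

### B. A fourth-moment inequality

The next bound is due to Lancien and Winter [17], with $18$ in place of $16$. We include a short proof.

**Lemma 2.** *Let $\chi$ be a product of $\ell$ independent Haar vectors in $\mathbb C^q$, and let $Y=\langle\chi|H|\chi\rangle$ with $H$ Hermitian. Then $\mathbb EY^4\le16^\ell(\mathbb EY^2)^2$.*

*Proof.* For $\ell=1$ put $t_j=\mathrm{Tr}H^j$. Then

$$\mathbb EY^2=\frac{t_1^2+t_2}{q(q+1)},\qquad \mathbb EY^4=\frac{t_1^4+6t_1^2t_2+3t_2^2+8t_1t_3+6t_4}{q(q+1)(q+2)(q+3)}.$$

Since $|t_3|\le t_2^{3/2}$ and $t_4\le t_2^2$, the last numerator is at most $t_1^4+10t_1^2t_2+13t_2^2\le16(t_1^2+t_2)^2$. Thus $\|Y\|_{L^4}\le2\|Y\|_{L^2}$.

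In general, let $\mathbb E_1$ average over the first factor. The one-factor bound, Minkowski's inequality and induction give

$$\|Y\|_{L^4}^2\le4\,\|\mathbb E_1Y^2\|_{L^2(\mathrm{rest})}\le4\,\mathbb E_1\|Y\|^2_{L^4(\mathrm{rest})}\le4^\ell\,\mathbb EY^2.\qquad∎$$

## II. Proof of Theorem 1

### A. Overlap with the hidden state: proof of Lemma 1

Put $q=d^m$ and consider a window of $\ell$ blocks. Let $\rho$ be a density matrix on the window such that, for every $t\le\ell$, its marginal on the first $t$ blocks has rank at most $D$. Define

$$X=q^\ell\langle\chi|\rho|\chi\rangle ,$$

where $\chi$ is restricted to the window. Then $\mathbb EX=1$. We first bound the variance of $X$ from below, and then convert this into an upper bound on $\mathbb E\sqrt X$.

**Step 1: the variance.** For a set $S$ of blocks, put $\pi(S)=q^{|S|}\mathrm{Tr}\rho_S^2$. The identity $\mathbb E(|\chi_i\rangle\langle\chi_i|)^{\otimes2}=(I+F)/(q(q+1))$ gives

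$$\mathbb EX^2=\Big(\frac q{q+1}\Big)^\ell\sum_S\mathrm{Tr}\rho_S^2=\mathbb E_S\,\pi(S).$$

In the last expression, $S$ contains each block independently with probability $1/(q+1)$.

We have $\pi(\emptyset)=1$. Moreover $\pi$ increases with $S$, because tracing out a block multiplies the purity by at most $q$. Write $[t]=\{1,\dots,t\}$ and $J_t=2|S\cap[t]|-t$. Tracing out a block also multiplies the rank by at most $q$. Hence the marginal on $S\cap[t]$ has rank at most $Dq^{t-|S\cap[t]|}$, and

$$\pi(S)\ge\pi(S\cap[t])\ge q^{J_t}/D .$$

With $J^*=\max_{t\le\ell}J_t$ and $h=1+\lfloor\log_qD\rfloor$, it follows that

$$\mathrm{Var}X\ge\frac1D\,\mathbb E(q^{J^*}-q^h)_+=\frac{1-1/q}{D}\sum_{j>h}q^j\Pr(J^*\ge j).$$

The walk $J_t$ steps up with probability $1/(q+1)$ and down otherwise. Let a tilde denote the law with these two probabilities exchanged. A path stopped on first reaching $j$ has $j$ more up-steps than down-steps, so $q^j\Pr(J^*\ge j)=\widetilde{\Pr}(J^*\ge j)$. The sum therefore equals $\widetilde{\mathbb E}(J^*-h)_+$, which is at least $\widetilde{\mathbb E}J_\ell-h$. We obtain

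$$\mathrm{Var}X\ge\frac{1-1/q}{D}\Big(\ell\,\frac{q-1}{q+1}-h\Big). \tag{S4}$$

Choose $\ell=2h$ when $m=10$, in which case $q\ge1024$. Choose $\ell=6h$ when $m=1$. In both cases Eq. (S4) gives

$$v:=\mathrm{Var}X\ge v_0:=\frac h{2D}.$$

Note that $v_0\le1/2$, since $h\le D$.

**Step 2: the square root.** Put $Y=X-1$. Since $\mathbb EX=1$ and $(\sqrt X+1)^2\le2(X+1)$,

$$1-\mathbb E\sqrt X=\tfrac12\,\mathbb E(\sqrt X-1)^2\ge\tfrac14\,\mathbb E\frac{Y^2}{2+Y}\ge\frac{v^2}{4\,\mathbb E[Y^2(2+Y)]}.$$

The last step is Cauchy–Schwarz. Lemma 2 gives $\mathbb E|Y|^3\le(\mathbb EY^2\,\mathbb EY^4)^{1/2}\le4^\ell v^{3/2}$. Therefore

$$1-\mathbb E\sqrt X\ge\frac v{8+4^{\ell+1}\sqrt v}\ge\frac{v_0}{8+4^{\ell+1}\sqrt{v_0}}, \tag{S5}$$

because the middle expression increases with $v$.

If $m=10$, then $4^\ell=16^h\le16D^{2/5}$ and $h\le2D^{1/5}$, so $4^\ell\sqrt{v_0}\le16$. The right side of Eq. (S5) is then at least $v_0/72=m\ell/(2880D)$.

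If $m=1$, then $D<d^5$ and $\ell\le30$. The right side is at least $\ell/(12(8+4^{31})D)$.

In both cases $\mathbb E\sqrt X\le1-\kappa m\ell/D$ for an absolute constant $\kappa>0$, and $\kappa m\ell/D\le1/16$.

**Step 3: the whole chain.** Contract $\psi$ with $\chi$ one window at a time, from the left. Contraction does not increase the Schmidt ranks of the remaining vector. Conditional on the earlier windows, its normalized marginal on the next window therefore satisfies the assumption on $\rho$, unless the vector is already zero.

Contracting that window multiplies the norm by $q^{-\ell/2}\sqrt X$. By Jensen's inequality, any leftover sites contribute an expected factor of at most $d^{-1/2}$ per site. Hence

$$\mathbb E|\langle\chi|\psi\rangle|\le d^{-n/2}\Big(1-\frac{\kappa m\ell}D\Big)^{\lfloor n/(m\ell)\rfloor}\le2d^{-n/2}e^{-\kappa n/D}.\qquad∎$$

### B. Overlap with the decoy

From now on put

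$$c=\kappa/4,\qquad \epsilon=e^{-cn/D},\qquad k=\lceil16/c^2\rceil,\qquad r_0=4k+d^5.$$

We may assume $\epsilon\le1/2$ when proving Eq. (2), since it is trivial otherwise. Note that $\epsilon^3\ge d^{-n}$.

In setting (ii), let $\xi$ be a Haar-random unit vector on all $n$ sites. In setting (i), take independent Haar isometries $W_i:\mathbb C^k\to\mathbb C^d\otimes\mathbb C^k$. Apply $W_1,\dots,W_n$ in order to $|0\rangle\in\mathbb C^k$, and project the final bond onto $\langle0|$. The result is an open MPS $\xi$ of bond dimension at most $k$, with $\|\xi\|\le1$.

**Lemma 3.** *In both settings,*

$$\Pr\big(|\langle\psi(A_0)|\xi\rangle|<\epsilon^2d^{-n/2}\big)\le3D\epsilon .$$

*Proof.* In setting (ii), the rank-one Beta law bounds the probability by $2d^{-n}+4\epsilon^4\le3\epsilon$.

In setting (i), define the transfer map

$$K_i=\sqrt d\,(V_i^\dagger\otimes I)(I\otimes W_i)\quad\text{on }\mathbb C^D\otimes\mathbb C^k .$$

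Let it act as the identity on a further reference copy of $\mathbb C^D$. For a fixed unit vector, let $\Gamma$ be its squared norm after at most $k$ consecutive maps. Since $\mathbb EV_iV_i^\dagger=I/d$, we have $\mathbb E\Gamma=1$.

**Step 1: the second moment.** We iterate $O\mapsto\mathbb E\,K^{\dagger\otimes2}OK^{\otimes2}$, starting from the identity. With $N=Dd$, Eq. (S3) gives

$$d^2\,\mathbb E\,V^{\otimes2}V^{\dagger\otimes2}=\mu I+\nu F,\qquad d^2\,\mathbb E\,V^{\otimes2}FV^{\dagger\otimes2}=\nu I+\mu F,$$

where

$$\mu=\frac{N^2-d}{N^2-1}\le1,\qquad \nu=\frac{N(d-1)}{N^2-1}\le\frac1D .$$

The average of $W^{\dagger\otimes2}(\cdot)W^{\otimes2}$ maps $I_d\otimes I_k$ to $I$, and $F_d\otimes F_k$ to $F$. By Eq. (S3), it maps $F_d\otimes I_k$ to $\alpha I+\beta F$, and $I_d\otimes F_k$ to $\beta I+\alpha F$, where

$$\alpha=\frac{d(k^2-1)}{d^2k^2-1}\le\frac12,\qquad \beta=\frac{k(d^2-1)}{d^2k^2-1}\le\frac1k .$$

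Thus $O$ remains a nonnegative combination of $I\otimes I$, $F\otimes F$, $I\otimes F$ and $F\otimes I$ on the two doubled bonds. Let $z_+$ be the sum of the first two coefficients, and $z_-$ the sum of the last two. One step gives

$$z_+'=\mu z_++\nu z_-+\beta(\nu z_++\mu z_-),\qquad z_-'=\alpha(\nu z_++\mu z_-).$$

Start from $(z_+,z_-)=(1,0)$ and put $\lambda=1+3/(kD)$. Since $D\ge k$, induction shows that $z_+\le\lambda^t$ and $z_-\le\lambda^t/D$ after $t$ steps. Consequently

$$\mathrm{Var}\,\Gamma\le(1+1/D)e^{3/D}-1\le8/D. \tag{S6}$$

**Step 2: the inverse moment.** Each map multiplies the squared norm by $d\,\mathrm{Tr}(\sigma V_iV_i^\dagger)$, for a density matrix $\sigma$ independent of $V_i$. By Eq. (S1) and $D\ge4k\ge8$,

$$\mathbb E\Gamma^{-2}\le\Big[\frac{D^2}{(D-1)(D-2)}\Big]^k\le e^{4k/D}\le1+\frac{8k}D .$$

Since $\mathbb E\Gamma^{-1}\ge1$, this gives $\mathbb E(1-\Gamma^{-1})^2\le\mathbb E\Gamma^{-2}-1\le8k/D$. Cauchy–Schwarz and Eq. (S6) now yield

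$$\mathbb E\Gamma^{-1}-1=\mathbb E\big[(\Gamma-1)(1-\Gamma^{-1})\big]\le\frac{8\sqrt k}D .$$

Apply all $n$ maps to $D^{-1/2}\sum_{j=1}^D|j\rangle|j\rangle|0\rangle$, and call the result $y$. Grouping the maps into runs of at most $k$, and conditioning on the earlier runs, gives

$$\mathbb E\|y\|^{-2}\le\exp\big(8\sqrt k\,\lceil n/k\rceil/D\big)\le e\,\epsilon^{-2}. \tag{S7}$$

**Step 3: closing the ring.** Let $Y$ be the $D\times D$ matrix obtained by projecting the last factor of $y$ onto $\langle0|$. Then

$$\langle\psi(A_0)|\xi\rangle=d^{-n/2}\sqrt D\;\mathrm{Tr}\,Y .$$

Through $V_n$ and $W_n$, the law of $y$ is invariant under unitaries on either final bond. Invariance on $\mathbb C^k$, together with Eqs. (S1) and (S7), gives

$$\mathbb E\|Y\|^{-1}\le\sqrt{\pi k}\;\mathbb E\|y\|^{-1}\le\sqrt{\pi ek}/\epsilon .$$

Invariance on $\mathbb C^D$ lets us replace $\mathrm{Tr}\,Y$ by $\sum_j\sigma_jU_{jj}$. Here $U$ is an independent Haar unitary and the $\sigma_j$ are the singular values of $Y$, with $\sigma_1\ge\|Y\|/\sqrt D$.

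Multiply the first column of $U$ by a uniform phase. A uniform point on a circle of radius $R$ lies in a given disk of radius $t$ with probability at most $t/R$. Therefore

$$\Pr\Big(\Big|\sum_j\sigma_jU_{jj}\Big|\le t\ \Big|\ Y\Big)\le\frac t{\sigma_1}\,\mathbb E|U_{11}|^{-1}\le\frac{\sqrt\pi\,Dt}{\|Y\|}.$$

Take $t=\epsilon^2/\sqrt D$ and average over $Y$. The result is at most $\pi\sqrt{ekD}\,\epsilon\le3D\epsilon$, because $k\le D/4$. ∎

### C. Comparison with a run that omits the hidden state

Draw $\chi$, $\xi$ and $A_0$ independently, and set

$$\phi=\frac{\chi+\epsilon\xi}{\mathcal N},\qquad \mathcal N=\|\chi+\epsilon\xi\|\in[1-\epsilon,1+\epsilon].$$

Then $\|\phi-\chi\|\le2\epsilon$, and $\chi$ has bond dimension at most $\min(D,d^5)$. In setting (i), the bond dimension of $\phi$ is at most $d^5+k\le r_0$. This proves the claims about the targets.

Fix $A_0$ and $\xi$ outside the exceptional event of Lemma 3. The *reference run* executes the same algorithm with the unnormalized vector $\epsilon\xi$ in place of $\phi$ in Eq. (1). It is independent of $\chi$.

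**Step 1: the size of the hidden contribution.** Fix a query $(A,S)$, and write $E(x)$ and $s(x)$ for the quantities in Eq. (1) with target $x$. The map $E$ is linear, and $s$ is a seminorm with $\|E(x)\|\le s(x)$. Our choice of $A_0$ and $\xi$ ensures

$$s(\epsilon\xi)\ge2^{-w}\epsilon^3d^{-n/2}/D^2. \tag{S8}$$

Each of the at most $d^2D^4$ entries of $E(\chi)$ is an overlap $\langle\psi'|\chi\rangle$, where $\psi'$ has basis tensors at the sites in $S$. Fixing the index of the closing bond writes $\psi'$ as a sum of at most $D$ open MPS of bond dimension at most $D$. Each nonzero summand is a tensor product of basis vectors and segments with fixed outer indices, so admissibility bounds its norm by one. The same decomposition applies to $\psi(A_0)$.

Since $e^{-\kappa n/D}=\epsilon^4$, Lemma 1 gives

$$\mathbb E_\chi s(\chi)\le(d^2D^4+1)\cdot2D\epsilon^4d^{-n/2}\le4d^2D^5\epsilon^4d^{-n/2}. \tag{S9}$$

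Define $\eta=s(\phi-\epsilon\xi)/s(\epsilon\xi)$. From $\mathcal N^{-1}\le2$ and $|\mathcal N^{-1}-1|\le2\epsilon$, we get $\eta\le2s(\chi)/s(\epsilon\xi)+2\epsilon$. Equations (S8) and (S9) then imply

$$\mathbb E_\chi\eta\le10\,d^2D^72^w\epsilon. \tag{S10}$$

**Step 2: a single answer.** The two runs answer this query with complex Gaussians in dimension $N\le d^2D^4$. Their means differ by at most $\eta\,s(\epsilon\xi)$. The ratio $s(\phi)/s(\epsilon\xi)$ of their noise levels is within $\eta$ of one; call its square $x$.

If $\eta\le1/4$, then $x\ge1/2$ and $|x-1|\le9\eta/4$. Using $x-1-\ln x\le(x-1)^2$, the relative entropy of the two answers is at most

$$N(x-1-\ln x)+N4^b\eta^2\le7N4^b\eta^2 .$$

By Pinsker's inequality, their total variation distance is at most $4dD^22^b\eta$. This bound is trivial if $\eta>1/4$. By Eq. (S10), its average over $\chi$ is at most $40d^3D^92^{b+w}\epsilon$.

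**Step 3: all answers.** For each $\chi$, couple the two runs optimally, one answer at a time, for as long as they agree. The probability that they ever separate is at most the sum of the $T$ one-answer distances, averaged over the queries of the reference run. Those queries are independent of $\chi$, so Step 2 applies to each. The runs therefore separate with probability at most $40d^3D^9T2^{b+w}\epsilon$.

The reference output is also independent of $\chi$, so $\mathbb E|\langle\psi_{\rm out}|\chi\rangle|^2=d^{-n}$. Except with probability $d^{-n}/\epsilon^2\le\epsilon$, this overlap is at most $\epsilon$ in modulus. In that case $|\langle\psi_{\rm out}|\phi\rangle|\le2(\epsilon+\epsilon)=4\epsilon$.

Adding the exceptional probability from Lemma 3, the left side of Eq. (2) is at most

$$3D\epsilon+40d^3D^9T2^{b+w}\epsilon+\epsilon\le50d^3D^9T2^{b+w}\epsilon .$$

This proves Theorem 1. ∎

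## III. Proof of Theorem 2

The Haar ring satisfies $\mathbb E|\psi\rangle\langle\psi|=d^{-n}I$, by the first moment of each $V_i$. It therefore meets the assumption $\mathbb E|a_0|^2\le d^{-n}$.

### A. Random right environments

Put $D_i=\min(D,d^{n-i})$ for $1\le i\le n$. A *random right chain* consists of independent Haar isometries $W_j:\mathbb C^{D_{j-1}}\to\mathbb C^d\otimes\mathbb C^{D_j}$ for $2\le j\le n$. Contracting $W_{i+1},\dots,W_n$ gives an isometry $R_i$ from $\mathbb C^{D_i}$ to the sites to the right of $i$, with $R_n=1$. Put $g_i=D_id^{i-n}$.

**Lemma 4.** *Let $Q$ be a fixed isometry from $\mathbb C^p$ to the sites to the right of $i$, with $p\le r\le D$. Put $G=Q^\dagger R_iR_i^\dagger Q$. Then*

$$\mathbb EG=g_iI,\qquad \mathbb E(\mathrm{Tr}\,G)^2\le r^2e^{n/D}g_i^2 .$$

*If $r<D$, then also*

$$\mathbb E\,\mathrm{Tr}\,G^{-1}\le r(1-r/D)^{-n}/g_i .$$

*Proof.* Form $R_i^\dagger Q$ by applying $W_n^\dagger,\dots,W_{i+1}^\dagger$ in turn. A step with $D_{j-1}=dD_j$ is unitary and leaves the Gram matrix unchanged.

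At any other step, $D_{j-1}=D<N:=dD_j$. The current matrix $Y$ has Gram matrix $H=Y^\dagger Y$. It is replaced by $H'=Y^\dagger(P\otimes I)Y$, where $P$ is an independent Haar projector of rank $D$ on $\mathbb C^N$.

Conditionally on $Y$, we have $\mathbb EH'=(D/N)H$. Equation (S1) gives

$$\mathbb E(\mathrm{Tr}H')^2\le(D/N)^2(1+1/D)(\mathrm{Tr}H)^2 .$$

The product of the factors $D/N$ is $g_i$, which proves the first two claims.

For the third claim, $H$ is almost surely invertible by induction. Expand the isometry $YH^{-1/2}$ as $\sum_tQ_t\otimes|t\rangle$ in a basis of the unprocessed sites. Write $Q_t=J_tC_t$, with $J_t:\mathbb C^p\to\mathbb C^N$ an isometry and $C_t\succeq0$. Then $\sum_tC_t^2=I$, and

$$H^{-1/2}H'H^{-1/2}=\sum_tC_t(J_t^\dagger PJ_t)C_t .$$

The operator Jensen inequality for the inverse [20] states that $(\sum_tC_tX_tC_t)^{-1}\preceq\sum_tC_tX_t^{-1}C_t$ for positive definite $X_t$. Combining it with Eq. (S2) gives

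$$\mathbb E(H')^{-1}\preceq\frac{N-p}{D-p}\,H^{-1}\preceq\frac ND\Big(1-\frac rD\Big)^{-1}H^{-1}.$$

Iterating over the steps proves the claim. ∎

### B. Error of the sweep

Draw $K$ independent random right chains. We take $K=1$ for algorithm (a), and $K=\lceil8nr^2e^{n/D}/\delta\rceil$ for algorithm (b).

The algorithm chooses left isometries $V_1,\dots,V_n$ in order. At step $i$, it queries the environment of site $i$ once for each right chain. The queried MPS consists of $V_1,\dots,V_{i-1}$, any tensor of norm one at site $i$, and that chain's tensors on the right. It is in mixed canonical form and hence admissible.

Place the $K$ answers side by side to form a matrix $\hat{\mathbf E}$. Let $P_i$ project onto its leading $D_i$ left singular vectors, or onto the whole space if it has fewer than $D_i$ rows. Choose $V_i$ to be an isometry with $V_iV_i^\dagger=P_i$. Since $D_n=1$, the output is a normalized open MPS. The number of queries is $nK$.

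Let $M_i$ be the target contracted with $V_1^\dagger,\dots,V_{i-1}^\dagger$. Regard it as a matrix whose columns are indexed by the sites to the right of $i$. Then $\|M_1\|=1$ and $\|M_{i+1}\|=\|P_iM_i\|$, and the final overlap has modulus $\|P_nM_n\|$. Therefore

$$1-|\langle\psi_{\rm out}|\phi\rangle|^2=\sum_{i=1}^n\|(I-P_i)M_i\|^2. \tag{S11}$$

Let $Q$ be an isometry onto the right Schmidt space of the coefficient matrix of $\phi$ at this cut. It is deterministic, has $p\le\min(r,D_i)$ columns, and satisfies $M_i=M_iQQ^\dagger$.

The exact answer for one chain is $M_i\bar R_i$, where the complex conjugate $\bar R_i$ has the same law as $R_i$. Define $G_1,\dots,G_K$ as in Lemma 4, using these conjugates. Let $G_{\rm av}$ be their average.

Write $\hat{\mathbf E}=\mathbf E+\Delta$, where $\mathbf E$ collects the exact answers. Since $\mathrm{rank}\,\mathbf E\le D_i$, the Eckart–Young theorem gives $\|(I-P_i)\hat{\mathbf E}\|\le\|\Delta\|$. Hence

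$$K\lambda_{\min}(G_{\rm av})\,\|(I-P_i)M_i\|^2\le\|(I-P_i)\mathbf E\|^2\le4\|\Delta\|^2. \tag{S12}$$

The $j$th exact answer has squared norm at most $\mathrm{Tr}\,G_j$, and $\mathbb E|a_0|^2\le d^{-n}\le g_i$. Equation (1) thus gives $\mathbb E\|\Delta\|^2\le2rKg_i4^{-b}$. By Markov's inequality, except with probability $\delta/(2n)$,

$$\|\Delta\|^2\le4nrKg_i4^{-b}/\delta .$$

Next, except with probability $\delta/(2n)$, we have $\lambda_{\min}(G_{\rm av})\ge g_i/\Lambda$, with $\Lambda$ as follows.

- **Algorithm (a).** Since $r/D\le1/2$, we have $(1-r/D)^{-n}\le4^{nr/D}$. Lemma 4 and Markov's inequality allow $\Lambda=2nr\,4^{nr/D}/\delta$.
- **Algorithm (b).** Lemma 4 gives $\mathbb E\|G_{\rm av}-g_iI\|^2\le r^2e^{n/D}g_i^2/K$. Chebyshev's inequality and our choice of $K$ allow $\Lambda=2$.

Take a union bound over the $n$ sites. Equations (S11) and (S12) show that, with probability at least $1-\delta$,

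$$1-|\langle\psi_{\rm out}|\phi\rangle|^2\le16n^2r\Lambda\,4^{-b}/\delta .$$

This is at most $\delta$ for the values of $b$ in Theorem 2. ∎

Finally, suppose that the errors are purely relative, that $D\ge2r$, and that $\phi$ is a product of blocks of at most $m$ sites. In Lemma 4, the steps acting on blocks to the right of the current one only multiply $G$ by a scalar. Condition on those steps. The scalar cancels between the two sides of Eq. (S12), and at most $m$ steps remain. The term $nr/D$ in part (a) can then be replaced by $mr/D$. With $m=10$ and $r=d^5$, this shows that the unperturbed state $\chi$ is learned with $O(\log n)$ bits.
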